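\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Main Theorem}
\newtheorem*{proposition*}{Proposition}
\newtheorem*{q*}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{{\rm d}}
\newcommand{\inj}{{\rm inj}}
\renewcommand{\Re}{\operatorname{Re}}

\title[Gaussian kernels and analytic metrics]{Gaussian kernels on closed Riemannian manifolds are exponentially close to positive definite exactly when the metric is analytic}
\author{Claude}
\date{Autonomous unpublished manuscript}
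\keywords{Gaussian kernel; positive definiteness; injectivity radius; real-analytic metric; geodesic space; Bergman space.}

\begin{document}

\begin{abstract}
We measure the failure of positive definiteness of the Gaussian kernel $\exp\{-\lambda d_g^2\}$ on an arbitrary complete Riemannian manifold. Its exponential rate of decay as $\lambda\to\infty$ is determined up to absolute constants, and exactly when the injectivity radius is small. On a closed manifold the failure occurs for every $\lambda$, and it is exponentially small if and only if $g$ is real-analytic.
\end{abstract}
\maketitle

\section{Main Result}\label{sec: main}

We ask how far the Gaussian kernel of a geodesic distance is from being positive definite. For a metric space $(X,d)$ and $\lambda>0$, define the \emph{defect}
\[
\nu(\lambda):=\sup\Big\{-\sum_{i,j=1}^N\mu_i\mu_j\,e^{-\lambda d^2(x_i,x_j)}:\ N\in\mathbb N,\ x_i\in X,\ \mu_i\in\R,\ \sum_i|\mu_i|\le1\Big\}.
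\]
It vanishes precisely when the kernel is positive definite. S.~Li \cite{li} proved that $\nu(\lambda)>0$ for all $\lambda$ on closed Riemannian manifolds that are not simply connected. We remove the topological hypotheses and find the size of $\nu(\lambda)$.

The answer involves two lengths attached to a complete $n$-manifold $(\M,g)$. One is the injectivity radius $\inj\in[0,\infty]$. For the other, let $g_p(\xi)$ be the matrix of $\exp_p^*g$ in an orthonormal basis of $T_p\M$. The \emph{analytic radius} $\varrho\in[0,\infty]$ is the supremum of those $s$ such that every $g_p$ extends holomorphically from the real ball of radius $s$ to $\{z\in\C^n:|z|<s\}$, with $\|g_p(z)-I\|\le\frac12$ in operator norm. We put $\varrho=0$ if there is no such $s>0$.

\begin{theorem*}
There are absolute constants $0<c_*<1<C_*$, independent even of the dimension, such that on every complete Riemannian manifold
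\[
\min\{\inj,c_*\varrho\}^2\le\liminf_{\lambda\to\infty}\frac{-\log\nu(\lambda)}{\lambda}\le\limsup_{\lambda\to\infty}\frac{-\log\nu(\lambda)}{\lambda}\le\min\{\inj,C_*\varrho\}^2.
\]
Moreover, $\nu(\lambda)>0$ for every $\lambda>0$ unless the manifold is a Euclidean space.
\end{theorem*}

The defect is bounded from below by using the cut locus and an approximate analytic continuation, which works in any geodesic space. The bound from above borrows techniques from the theory of Bergman kernels \cite{sj,bbs,cd}.

\section{Background and preliminaries}

\subsection{Kernel methods on curved spaces}
Kernel methods and Gaussian process models need positive semi-definite Gram matrices. When the data lie in a metric space, the obvious candidate is $k(x,y)=e^{-\lambda d^2(x,y)}$. Feragen--Hauberg \cite{fh} observed experimentally that, on curved spaces, its Gram matrices are often positive semi-definite over a wide range of $\lambda$. Both they and Li \cite[\S4]{li} asked for a quantitative understanding of the failure of positive definiteness.

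The defect is one natural measure of this failure. Since $(\sum|\mu_i|)^2\le N\sum\mu_i^2$, every $N\times N$ Gram matrix $\mathcal G$ of $k$ satisfies
\begin{equation}\label{gram}
\mathcal G+N\nu(\lambda)I\ge0.
\end{equation}
By taking rational weights and repeating points, one sees that $\nu(\lambda)$ is the least non-negative number with this property.

Throughout, manifolds are connected, without boundary and of dimension $n\ge1$, and metrics are $C^\infty$. A \emph{segment} is a minimising geodesic $[0,1]\to X$ of constant, possibly zero, speed. The space $X$ is \emph{geodesic} if any two points are joined by a segment. Multiplying $d$ by $s$ turns $\nu(\lambda)$ into $\nu(s^2\lambda)$ and multiplies $\inj$ and $\varrho$ by $s$. Thus the Main Theorem is scale invariant.

\subsection{Positive definite kernels}
By Schoenberg's theorem \cite{s}, three properties of a metric space are equivalent: it embeds isometrically in a Hilbert space; $\sum\mu_i\mu_jd^2(x_i,x_j)\le0$ whenever $\sum\mu_i=0$; and $\nu(\lambda)=0$ for all $\lambda$. The only complete Riemannian manifolds with these properties are the Euclidean spaces \cite{flh,j}. For a single $\lambda$, the closest earlier results are the following.

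\begin{theorem}[See \cite{cmo,li,cmos}]\label{thm: known}
One has $\nu(\lambda)>0$ for every $\lambda>0$ on:
\begin{itemize}
\item spaces containing an isometric copy of a circle (Da Costa--Mostajeran--Ortega \cite{cmo});
\item closed Riemannian manifolds that are not simply connected (Li \cite{li});
\item compact symmetric spaces, and symmetric spaces containing an isometric copy of hyperbolic $3$-space (Da Costa--Mostajeran--Ortega--Said \cite{cmos}).
\end{itemize}
\end{theorem}

The hyperbolic plane is treated numerically in \cite{cmos}. For recent work on the parallel question for Mat\'ern kernels, see Z.~Li \cite{zli}. The proofs of Theorem~\ref{thm: known} reduce to harmonic analysis on a model space. The next corollary shows that the size of the defect depends on more than such a model subspace.

\begin{corollary}\label{cor}
Let $(\M,g)$ be a closed Riemannian manifold.
\begin{enumerate}
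\item If $g$ is real-analytic in some real-analytic atlas of $\M$, then $e^{-C\lambda}\le\nu(\lambda)\le e^{-c\lambda}$ for some $c,C>0$ and all large $\lambda$. Otherwise $\nu(\lambda)=e^{-o(\lambda)}$.
\item If $\inj\le c_*\varrho$, and $\ell$ is the length of a shortest closed geodesic, then
\[
\nu(\lambda)=\exp\big\{-\big(\ell^2/4+o(1)\big)\lambda\big\}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Here $0<\inj<\infty$. If $g$ is analytic, then $g_p(\xi)$ is jointly analytic in $\xi$ and the orthonormal frame, so $\varrho>0$ by compactness. Conversely, let $\varrho>0$. The transition maps between small normal charts are isometries between analytic metrics. They are therefore analytic, being linear in the exponential coordinates of those metrics. This gives (1). In (2), geodesics have no conjugate points before length $\varrho>\inj$, so $\inj=\ell/2$ by Klingenberg's lemma \cite[Chapter~13]{dc}.
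\end{proof}

Part (2) covers closed flat manifolds, closed hyperbolic manifolds with a closed geodesic shorter than an absolute constant, and products of a closed analytic manifold with a sufficiently short circle. An exponential lower bound holds with no smoothness at all.

\begin{theorem}\label{thm: geodesic}
Let $X$ be a geodesic space that is not isometric to a convex subset of a Hilbert space. For each $\lambda_0>0$ there is $C<\infty$ such that $\nu(\lambda)\ge e^{-C\lambda}$ for all $\lambda\ge\lambda_0$.
\end{theorem}

By Corollary~\ref{cor}, the linear dependence of the exponent on $\lambda$ cannot be improved.

\subsection{Further comments}
It is a classical principle that regularity of a positive definite kernel near the diagonal spreads to all pairs of points. Our lower bounds start from a quantitative form of it. The main difficulty is to pass from $k$ to its logarithm, which requires excluding complex zeros.

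In Lemma~\ref{lem: local}, the idea of proving positivity by comparison with a Bergman projection goes back to Catlin--D'Angelo \cite{cd}. The changes of contour and weight follow Sj\"ostrand \cite{sj} and Berman--Berndtsson--Sj\"ostrand \cite{bbs}. Exponentially accurate descriptions of Bergman kernels with analytic weights are due to Rouby--Sj\"ostrand--V\~u Ng\d{o}c \cite{rsv} and Deleporte \cite{del}. The lemma belongs to the same circle of ideas, and we prove it directly because we need a dimension-free exponent. Corollary~\ref{cor}(1) resembles Zelditch's question, studied by Christ \cite{ch}, of whether exponential decay of Bergman kernels forces analyticity.

\section{Decay rate of the defect of the Gaussian kernel}

Denote the lower and upper limits in the Main Theorem by $\underline E$ and $\overline E$. We restate the theorem in the form in which it will be proved.

\begin{theorem}\label{thm: main}
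On every complete Riemannian manifold:
\begin{enumerate}
\item[(a)] $\overline E\le\inj^2$;
\item[(b)] $\overline E\le C_*^2\varrho^2$;
\item[(c)] $\underline E\ge\min\{\inj,c_*\varrho\}^2$;
\item[(d)] if $\nu(\lambda)=0$ for some $\lambda>0$, then the manifold is a Euclidean space.
\end{enumerate}
\end{theorem}

We need three lemmas. The first says that a small defect makes the distance almost holomorphic.

\begin{lemma}\label{lem: cont}
For each $T\ge4$ there is $A(T)>0$ with the following property. Let $X$ be a geodesic space, let $\lambda\ge1$, and suppose that $\nu(\lambda)\le e^{-A(T)\lambda}$. Let $\sigma,\gamma$ be segments whose union has diameter at most $1$, and put $f(t)=d^2(\sigma(t),\gamma(t))$. Then there is a holomorphic function $f_\lambda$ on $\{|z|<T\}$ such that
\[
\Re f_\lambda(z)\ge-4|z|^2-3,\qquad |f_\lambda-f|\le e^{-T\lambda}\ \text{ on }[0,1].
\]
\end{lemma}

\begin{proof}
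Let $R\ge30T$ be large, depending only on $T$. Put
\[
N=\lceil\lambda R^2\rceil,\qquad\e=R^{-N/4},\qquad A(T)=8R^2\log R.
\]
Then $\nu:=\nu(\lambda)\le R^{-4N}=\e^{16}$. \emph{In this proof only}, $O(\delta)$ denotes a quantity bounded by $C^N\delta$ with $C$ absolute. In particular $\lambda$, $N$ and $e^\lambda$ are $O(1)$. We shall use Bernstein's inequality in the following form: a polynomial of degree at most $m$ that is bounded by $1$ on $[0,1]$ is bounded by $(8\rho)^m$ on $\{|z|\le\rho\}$, for $\rho\ge1$.

\smallskip\noindent\textbf{Step 1: polynomial approximation of $k$.}
Let $Y\subset X$ have at most $2N+2$ points. By \eqref{gram} there are Euclidean vectors $\Phi(x)$, $x\in Y$, with
\[
\langle\Phi(x),\Phi(y)\rangle=k(x,y)+|Y|\nu\,\mathbf 1_{x=y}.
\]
In each application $Y$ consists of the points that occur. For a segment $\omega$ of length $L\le1$, consider the entire $\ell^2$-valued function
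\[
G(z)=e^{-\lambda L^2z^2}\Big((2\lambda L^2)^{j/2}z^j/\sqrt{j!}\Big)_{j\ge0}.
\]
It satisfies $|G(z)|\le e^{2\lambda|z|^2}$. For $s,t\in[0,1]$ we have $\langle G(s),G(t)\rangle=k(\omega(s),\omega(t))$ and $|G''(t)|=\sqrt{12}\,\lambda L^2$. Hence, for complex $a_j$,
\begin{equation}\label{transfer}
\Big|\sum a_j\Phi(\omega(s_j))\Big|\le\Big|\sum a_jG(s_j)\Big|+\sqrt{|Y|\nu}\,\sum|a_j|.
\end{equation}

Choose $t_0,\dots,t_N\in[0,1]$ maximising the modulus of the Vandermonde determinant. Their Lagrange polynomials satisfy $|l_j|\le1$ on $[0,1]$. For $1\le\rho\le T$ and $|z|\le\rho$, Hermite's remainder formula on the circle of radius $R$ gives
\begin{equation}\label{hermite}
\Big|G(z)-\sum l_j(z)G(t_j)\Big|\le2(4\rho/R)^{N+1}e^{2\lambda R^2}\le(30\rho/R)^N.
\end{equation}
Take $\rho=1$, use \eqref{transfer}, and pair with $\Phi(w)$. For every $w\in X$ and $t\in[0,1]$ we obtain
\begin{equation}\label{poly}
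k(w,\omega(t))=\sum l_j(t)\,k(w,\omega(t_j))+O(\e^4).
\end{equation}

Interpolating in one variable and then in the other gives the following fact.
\begin{itemize}
\item[$(*)$] Suppose that a function on $[0,1]^2$ is within $\delta$ of a polynomial of degree $\le N$ in either variable, whenever the other is fixed. Then it is within $(N+2)^2\delta$ of its tensor Lagrange interpolant. On the diagonal, this interpolant has degree $\le2N$.
\end{itemize}
Thus $P(z):=\sum_{i,j}l_i(z)l_j(z)k(\sigma(t_i),\gamma(t_j))$ satisfies
\begin{equation}\label{P}
P=e^{-\lambda f}+O(\e^4)\quad\text{on }[0,1].
\end{equation}
For $|z|\le T$, Bernstein's inequality gives $\sqrt{|Y|\nu}\sum|l_j(z)|\le1$. So \eqref{transfer}, \eqref{hermite} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{growth}
|P(z)|\le\big(e^{2\lambda|z|^2}+2\big)^2+1\le10\,e^{4\lambda|z|^2}\qquad(|z|\le T).
\end{equation}

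\smallskip\noindent\textbf{Step 2: a substitute for the eikonal equation.}
On a manifold, $|\nabla_xk|^2=4\lambda^2d^2k^2$ away from the cut locus. We need a metric version of this identity. Fix $p\in X$. For each $x$ with $d(p,x)\le1$, fix a segment $t\mapsto x_t$ from $p$ to $x$. Put $h=\e^3$, $H=\e^2$ and
\[
W_p(x,y)=k(p,x)\,\frac{k(x_h,y)-k(p,y)}{2\lambda h}.
\]
We claim that, for $x,y$ within distance $1$ of $p$,
\begin{equation}\label{W}
W_p(x,x)=d^2(p,x)k^2(p,x)+O(\e),\qquad W_p(x,y)=W_p(y,x)+O(\e).
\end{equation}

Write $\ell=d(p,y)$. For $d(w,p)\le2\e^2$, Taylor's formula gives
\begin{equation}\label{taylor}
k(w,y)=k(p,y)\big(1-\lambda(d^2(w,y)-\ell^2)\big)+O(\e^4).
\end{equation}
Taking $y=x$ and $w=x_h$ proves the first half of \eqref{W}.

For the second half, let $q$ be a midpoint of $x_h,y_H$, and $q'$ a midpoint of $y_h,x_H$. Use a single $\Phi$ on $\{p,x,y,x_h,y_h,x_H,y_H,q,q'\}$, and set $\Psi=(\Phi-\Phi(p))/\sqrt{2\lambda}$. For those of these points that lie within $2\e^2$ of $p$,
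\[
|\Psi(u)-\Psi(v)|^2=d^2(u,v)+O(\e^8).
\]
By \eqref{transfer} and the formula for $|G''|$,
\begin{equation}\label{affine}
\Psi(q)=\tfrac12\big(\Psi(x_h)+\Psi(y_H)\big)+O(\e^4),\qquad\Psi(y_h)=\tfrac hH\Psi(y_H)+O(\e^4).
\end{equation}
Put $\beta=\langle\Psi(x_h),\Psi(y_H)\rangle/(hH)=O(1)$. Then
\[
d^2(x_h,y_H)=H^2\ell^2-2hH\beta+O(\e^6),\qquad4d^2(p,q)=H^2\ell^2+2hH\beta+O(\e^6).
\]
In any metric space, $d^2(u,y)\le d^2(u,v)/\theta+d^2(v,y)/(1-\theta)$ for $0<\theta<1$. The choices $(u,v,\theta)=(x_h,y_H,H)$ and $(p,q,H/2)$ give
\[
d^2(x_h,y)\le\ell^2-2h\beta+O(\e^4),\qquad d^2(q,y)\ge(1-H)\ell^2-h\beta+O(\e^4).
\]
Next, pair the first relation in \eqref{affine} with $\Phi(y)$ and use \eqref{taylor}. This gives
\[
d^2(q,y)=\tfrac12d^2(x_h,y)+\tfrac12(1-H)^2\ell^2+O(\e^4).
\]
The last three relations imply $d^2(x_h,y)=\ell^2-2h\beta+O(\e^4)$. By \eqref{taylor} and \eqref{affine},
\[
W_p(x,y)=k(p,x)k(p,y)\,h^{-2}\langle\Psi(x_h),\Psi(y_h)\rangle+O(\e).
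\]
The main term is symmetric, and the same computation applies with $x$ and $y$ exchanged. This proves \eqref{W}.

By \eqref{poly}, $t\mapsto W_p(x,\gamma(t))$ is within $O(\e^4/h)=O(\e)$ of a polynomial of degree $\le N$. For $p$ on $\sigma$, the symmetry in \eqref{W} therefore lets us apply $(*)$ to $W_p(\gamma(s),\gamma(t))$. It follows that $(d^2k^2)(p,\gamma(t))$ is within $O(\e)$ of a polynomial of degree $\le2N$. The same holds with $\sigma$ and $\gamma$ exchanged. Applying $(*)$ again, with $2N$ in place of $N$, we find a real polynomial $S$ of degree $\le4N$ such that
\begin{equation}\label{S}
S=fe^{-2\lambda f}+O(\e)\quad\text{on }[0,1].
\end{equation}

\smallskip\noindent\textbf{Step 3: $P$ has no zeros in $\{|z|<T\}$.}
For large $R$, \eqref{P} gives $P\ge e^{-N}/2$ on $[0,1]$. On this interval $u:=\log P+\lambda S/P^2$ is $O(\e)$, by \eqref{P} and \eqref{S}. Markov's inequality for the derivatives of $P$ and $S$ gives $u''=O(1)$. Hence $u'=O(\sqrt\e)$, by Taylor's formula with step $\sqrt\e$. The polynomial
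\[
Z=P^3u'=P^2P'+\lambda(S'P-2SP')
\]
has degree $\le6N$. By Bernstein's inequality, $Z=O(T^{6N}\sqrt\e)$ on $\{|z|\le2T\}$.

The mean of $\log|1-\rho/s|$ over $\rho\in[T,2T]$ is bounded below by an absolute constant, uniformly in $s>0$. Also $|P(z)|\ge|P(0)|\prod_j\big|1-|z|/|z_j|\big|$, where the $z_j$ are the zeros of $P$. So $1/P=O(1)$ on some circle $|z|=\rho\in[T,2T]$. On that circle,
\[
\Big|\frac{P'}P+\lambda\Big(\frac S{P^2}\Big)'\Big|=\Big|\frac Z{P^3}\Big|\le\big(CT^6R^{-1/8}\big)^N<\frac1{2T}
\]
if $R$ is large. The derivative of a rational function integrates to zero around the circle. Thus $|\oint P'/P|<2\pi$, and $P$ has no zeros inside.

Set $f_\lambda=-\lambda^{-1}\log P$, with the branch that is real on $[0,1]$. The required bounds follow from \eqref{growth} and, for large $R$, from \eqref{P}.
\end{proof}

The second lemma is a standard passage from rays to balls. We write $\B_s$ for the open complex ball of radius $s$ about the origin.

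\begin{lemma}\label{lem: rays}
Let $F$ be a smooth scalar- or matrix-valued function on the real ball of radius $s$. Suppose that, whenever $|v|=s$, the function $t\mapsto F(tv)$ extends holomorphically from $[0,1)$ to the unit disc, with norm at most $C_0$. Then $F$ extends holomorphically to $\B_{s/4}$, with norm at most $2C_0$.
\end{lemma}

\begin{proof}
Let $F_j$ be the homogeneous Taylor terms of $F$ at $0$. By hypothesis $F=\sum F_j$ on the real ball, and $\|F_j(v)\|\le C_0(|v|/s)^j$ for real $v$. For $z=x+iy$, the value $2^{-j}F_j(z)$ is a Fourier coefficient of $\theta\mapsto F_j(x\cos\theta+y\sin\theta)$. Hence $\|F_j(z)\|\le C_0(2|z|/s)^j$, and we sum over $j$.
\end{proof}

The third lemma goes in the opposite direction, from holomorphy to almost positivity. Here $z\cdot w=\sum z_jw_j$.

\begin{lemma}\label{lem: local}
There are absolute constants $\delta,b>0$ and $0<r\le1/6$ with the following property. Let $\psi$ and $a$ be holomorphic on $\B_2\times\B_2\subset\C^n\times\C^n$, symmetric in their two arguments, and real at real points. Suppose that
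\[
|\psi(z,w)-z\cdot w|\le\delta,\qquad2^{-n}\le|a|\le2^n,\qquad a(0,0)>0.
\]
Then, for $\lambda\ge\lambda_1(n)$, real points $x_i$ with $|x_i|\le r$, and real $\mu_i$,
\[
\sum_{i,j}\mu_i\mu_j\,a(x_i,x_j)e^{\lambda\psi(x_i,x_j)}\ge-e^{-b\lambda}\Big(\sum|\mu_i|\Big)^2.
\]
\end{lemma}

\begin{proof}
Constants $c_n,C_n>0$ depend only on $n$. By Cauchy's estimates along complex lines, the derivatives of $\psi-z\cdot w$ of order at most three are bounded on $\B_1\times\B_1$, as multilinear forms, by an absolute multiple of $\delta$. For small $\delta$, the mixed difference
\[
\Delta(\zeta)=\psi(z+\zeta,\theta+\bar\zeta)-\psi(z,\theta+\bar\zeta)-\psi(z+\zeta,\theta)+\psi(z,\theta)
\]
therefore satisfies $\Re\Delta\ge0.9|\zeta|^2$ whenever all arguments lie in $\B_1$. So does its quadratic part $\Delta_0=\zeta\cdot M\bar\zeta$, where $M=\partial_1\partial_2\psi(z,\theta)$. Moreover $|\Delta-\Delta_0|\le|\zeta|^3$.

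The function $\phi(z)=\psi(z,\bar z)$ is real. The function $a(z,\bar z)$ is real and nowhere zero, hence positive. Let $\|\cdot\|$ be the norm of $L^2(\B_1,e^{-\lambda\phi}\dd V)$; a subscript will restrict the domain of integration. Let $\HH$ be the subspace of holomorphic functions and $\Pi$ the orthogonal projection onto it. Define
\[
\TT u(z)=\int_{\B_1}F_z(w,\bar w)u(w)\,\dd V(w),\qquad F_z(w,\theta)=\lambda^na(z,\theta)e^{\lambda(\psi(z,\theta)-\psi(w,\theta))}.
\]
The bound on $\Delta$ with $\theta=\bar z$ gives
\begin{equation}\label{offdiag}
|F_z(w,\bar w)|\le C_n\lambda^n\exp\big\{\lambda\big(\tfrac12\phi(z)-\tfrac12\phi(w)-\tfrac14|z-w|^2\big)\big\}.
\end{equation}
So $\|\TT\|\le C_n$ by Young's inequality. The operator $\TT$ is self-adjoint with range in $\HH$, whence $\TT=\TT\Pi$. If $e_x\in\HH$ represents evaluation at $x$, then
\begin{equation}\label{repr}
\langle\TT e_y,e_x\rangle=\lambda^na(x,y)e^{\lambda\psi(x,y)}\qquad(x,y\text{ real}).
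\end{equation}

\smallskip\noindent\textbf{Step 1: on $\HH$, the operator $\TT$ is almost a multiplication.}
Fix $\tau_0=10^{-5}$ and let $\tau\in\{0,\tau_0\}$. For $u\in\HH$ put
\[
\phi_\tau(w)=\tfrac12\phi(w)+\tau|w|^2,\qquad U_\tau=|u|e^{-\lambda\phi_\tau}.
\]
We show that, for $|z|\le1/2$ and large $\lambda$,
\begin{equation}\label{key}
|\TT u(z)-s_\tau(z)u(z)|e^{-\lambda\phi_\tau(z)}
\le C_n\lambda^{n-\frac12}\!\int_{|\zeta|\le\frac18}\!e^{-0.3\lambda|\zeta|^2}U_\tau(z+\zeta)\,\dd V+C_n\lambda^ne^{-\frac{\lambda}{2048}}\|u\|.
\end{equation}
Here $s_\tau$ does not depend on $u$, $|s_\tau|\ge c_n$, and $s_0>0$.

By the contraction principle there is $\kappa\in\C^n$ with $|\kappa|\le2\tau$ such that $\theta=\bar z+\kappa$ solves
\[
\partial_1\psi(z,\theta)=\partial_1\psi(z,\bar z)+2\tau\bar z.
\]
This equation says that $z$ is a critical point of $\phi_\tau-\Re\psi(\cdot,\theta)$. The real Hessian of that function differs from $(1+2\tau)I$ by at most an absolute multiple of $\delta$. Hence the holomorphic function $v(w)=u(w)e^{\lambda(\psi(z,\theta)-\psi(w,\theta))}$ satisfies $v(z)=u(z)$ and
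\begin{equation}\label{v}
|v(z+\zeta)|e^{-\lambda\phi_\tau(z)}\le e^{0.6\lambda|\zeta|^2}U_\tau(z+\zeta).
\end{equation}

Take a smooth radial cut-off $0\le\chi\le1$, equal to $1$ on $\B_{1/16}$ and supported in $\B_{1/8}$. Set
\[
I(t)=\int\chi(w-z)F_z(w,\bar w+t\kappa)u(w)\,\dd V(w),\qquad0\le t\le1.
\]
On $F_z(w,\bar w+t\kappa)u(w)$, the derivative $\partial_t$ acts as $\sum\kappa_j\partial/\partial\bar w_j$, and integration by parts moves it onto $\chi$. Thus both $I'(t)$ and $I(0)-\TT u(z)$ involve only points with $|w-z|\ge1/16$. The shift by $t\kappa$ changes the exponent in \eqref{offdiag} by at most $8\tau\lambda$. Therefore $|I(1)-\TT u(z)|e^{-\lambda\phi_\tau(z)}$ is bounded by the last term of \eqref{key}.

On the other hand,
\[
I(1)=\lambda^n\int\chi(\zeta)\,a(z,\theta+\bar\zeta)\,e^{-\lambda\Delta(\zeta)}v(z+\zeta)\,\dd V(\zeta).
\]
Replace $a(z,\theta+\bar\zeta)e^{-\lambda\Delta}$ by $a(z,\theta)e^{-\lambda\Delta_0}$. The two differ by at most $C_n(|\zeta|+\lambda|\zeta|^3)e^{-\lambda\min\{\Re\Delta,\Re\Delta_0\}}$. Decreasing $\delta$ so that this minimum is at least $0.95|\zeta|^2$, we bound the difference by $C_n\lambda^{-1/2}e^{-0.9\lambda|\zeta|^2}$. By \eqref{v}, the resulting error is bounded by the first term on the right of \eqref{key}.

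The new weight is invariant under $\zeta\mapsto e^{it}\zeta$. By the mean value property the new integral equals $s_\tau(z)u(z)$, where
\[
s_\tau(z)=a(z,\theta)\lambda^n\int\chi e^{-\lambda\Delta_0}\,\dd V=\frac{\pi^na(z,\theta)}{\det M}+o(1)
\]
uniformly. When $\tau=0$ we have $\theta=\bar z$ and $\Delta_0$ is real, so $s_0>0$. This proves \eqref{key}.

\smallskip\noindent\textbf{Step 2: positivity up to a boundary term.}
Let $\Omega=\B_1\setminus\B_{1/2}$. By \eqref{key} with $\tau=0$ and Young's inequality, $\|\TT u-s_0u\|_{\B_{1/2}}\le C_n\lambda^{-1/2}\|u\|$. For large $\lambda$ and all $u\in\HH$, it follows that
\begin{equation}\label{garding}
\langle\TT u,u\rangle\ge c_n\big(\|u\|^2-\|u\|_\Omega^2\big)-C_n\lambda^{-1/2}\|u\|^2-C_n\|u\|\|u\|_\Omega\ge-C_n'\|u\|_\Omega^2.
\end{equation}

\smallskip\noindent\textbf{Step 3: the boundary term is exponentially small.}
Let $f$ be supported in $\Omega$ with $\|f\|=1$, and put $u=\Pi f$. Since $\TT u=\TT f$, \eqref{offdiag} gives
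\[
|\TT u(z)|e^{-\lambda\phi(z)/2}\le C_n\lambda^ne^{-\lambda/64}\qquad(|z|\le1/4).
\]
By \eqref{v} and the mean value inequality on balls of radius $\lambda^{-1/2}$, we also have $U_0(z)\le C_n\lambda^{n/2}$ for $|z|\le1/2$.

Let $U$ be the maximum of $U_{\tau_0}$ on $\{|z|\le1/2\}$, attained at $z$. If $|z|\ge1/4$, then $U\le C_n\lambda^{n/2}e^{-\tau_0\lambda/16}$. If $|z|<1/4$, then \eqref{key} gives
\[
c_nU\le C_n\lambda^{-1/2}U+C_n\lambda^ne^{-\lambda/2048}.
\]
In both cases $U\le C_n\lambda^ne^{-\tau_0\lambda/16}$ for large $\lambda$.

Choose $r$ and $\delta$ with $r^2+\delta\le\tau_0/32$. For $|x|\le r$ we get $|\langle f,e_x\rangle|=|u(x)|\le C_n\lambda^ne^{-\tau_0\lambda/32}$. As $f$ was arbitrary, the same bound holds for $\|e_x\|_\Omega$. Now apply \eqref{garding} to $\sum\mu_ie_{x_i}$ and use \eqref{repr}. The lemma follows with $b=\tau_0/32$.
\end{proof}

We first deduce the result on geodesic spaces, which contains part (d) of Theorem~\ref{thm: main}.

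\begin{proof}[Proof of Theorem~\ref{thm: geodesic}]
Suppose that $\nu(\lambda_j)\le e^{-j\lambda_j}$ for some $\lambda_j\ge\lambda_0$, $j\in\mathbb N$. Let $\sigma,\gamma$ be any two segments. After dividing $d$ by a large constant, we can apply Lemma~\ref{lem: cont} for every $T$. By the Borel--Carath\'eodory and Montel theorems, $d^2(\sigma(t),\gamma(t))$ extends to an entire function with real part at least $-4|z|^2-3$. So it is a polynomial of degree at most two.

In particular, $d^2(x,\gamma(t))=a_2t^2+a_1t+a_0$ for any given $x$. Let $\sigma$ be a segment from $\gamma(0)$ to $x$. For fixed $t$, the polynomial $s\mapsto d^2(\sigma(s),\gamma(st))$ vanishes to second order at $0$. Hence it equals $s^2d^2(x,\gamma(t))$. This means that
\[
d^2(\sigma(s),\gamma(t))=a_2t^2+a_1st+a_0s^2\qquad(0\le t\le s).
\]
For $s>0$ both sides are polynomials in $t$, so the identity holds for all $t\in[0,1]$. Letting $s\to0$ gives $a_2=d^2(\gamma(0),\gamma(1))$. Therefore
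\[
(1-t)d^2(x,\gamma(0))+t\,d^2(x,\gamma(1))=d^2(x,\gamma(t))+t(1-t)d^2(\gamma(0),\gamma(1)).
\]

By induction on the size of the support, each finitely supported probability measure $\mu$ has a point $o_\mu$ and a number $V_\mu$ such that $\int d^2(x,y)\,\dd\mu(y)=d^2(x,o_\mu)+V_\mu$ for all $x$. For two such measures,
\[
\iint d^2\,\dd(\mu-\mu')\,\dd(\mu-\mu')=-2d^2(o_\mu,o_{\mu'})\le0.
\]
By Schoenberg's theorem, $X$ embeds isometrically in a Hilbert space. Its image is convex because $X$ is geodesic. This contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
\textbf{Part (a).} We may assume that $\inj<\infty$. Bishop \cite{bi} proved that, on a complete manifold, the points joined to a given point $x$ by at least two minimising geodesics are dense in the cut locus of $x$. So there are points $x,y$ joined by at least two such geodesics, with $\ell=d(x,y)$ arbitrarily close to $\inj$.

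Let $\gamma$ be one of these geodesics, with unit speed and extended to $\R$. For fixed $s,t\in\R$, the first variation formula gives, as $h\downarrow0$,
\begin{equation}\label{variation}
d\big(\gamma(hs),\gamma(\ell-ht)\big)=\ell+h\big(u(s,t)-s-t\big)+o(h),\qquad u(s,t)=\min_\omega(\alpha_\omega s+\beta_\omega t).
\end{equation}
Here $\omega$ ranges over the compact set of unit speed minimising geodesics from $x$ to $y$, and
\[
\alpha_\omega=1-\langle\dot\omega(0),\dot\gamma(0)\rangle,\qquad\beta_\omega=1-\langle\dot\omega(\ell),\dot\gamma(\ell)\rangle.
\]
Indeed, the upper bound in \eqref{variation} comes from varying each $\omega$. The lower bound comes from varying the minimisers between the displaced endpoints, which subconverge to some $\omega$.

Each of $\alpha_\omega,\beta_\omega$ is non-negative and vanishes exactly when $\omega=\gamma$. Hence
\[
u(0,0)=u(0,1)=0,\qquad u(-1,1)>-\max_\omega\alpha_\omega=u(-1,0).
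\]
So $D_sD_tu\not\equiv0$ on $\mathbb Z^2$, where $D_s,D_t$ are the unit difference operators.

In fact $D_s^mD_t^mu\not\equiv0$ for every $m\ge1$. To see this, note that $u$ is Lipschitz, so all its differences are bounded. If $D_s^mD_t^mu\equiv0$, then $D_t^mu$ is a bounded polynomial in $s$, and so $D_t^mD_su\equiv0$. Then $D_su$ is a bounded polynomial in $t$, and so $D_tD_su\equiv0$, which is false.

Fix $m$. We have found $m$-th difference functionals $\mu,\mu'$ on $\mathbb Z$, of total variation $2^m$, with $\iint u\,\dd\mu\,\dd\mu'\ne0$. Let $\mu_h,\mu_h'$ be their images under $s\mapsto\gamma(hs)$ and $t\mapsto\gamma(\ell-ht)$, where
\[
h=\lambda^{-1}e^{-\lambda\ell^2/(2m-1)}.
\]
Write $Q$ for the bilinear form of $k$ on measures. For large $\lambda$, each of $\mu_h,\mu'_h$ is supported on a minimising arc. Both $\mu\otimes\mu$ and $\mu'\otimes\mu'$ annihilate $(s-s')^{2j}$ for $j<m$. Expanding $e^{-\lambda h^2(s-s')^2}$, we obtain
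\[
Q(\mu_h,\mu_h)+Q(\mu_h',\mu_h')\le C(\lambda h^2)^m.
\]
Since $\lambda h\to0$, \eqref{variation} gives $|Q(\mu_h,\mu'_h)|\ge c\lambda he^{-\lambda\ell^2}$. Here $c,C>0$ do not depend on $\lambda$. Testing the defect on $\mu_h\pm\mu_h'$ yields
\[
4^{m+1}\nu(\lambda)\ge(2c-C\lambda^{-m})\exp\Big\{-\frac{2m}{2m-1}\ell^2\lambda\Big\}.
\]
Thus $\overline E\le\frac{2m}{2m-1}\ell^2$. Let $m\to\infty$, and then $\ell\to\inj$.

\medskip\noindent\textbf{Part (b).} Let $a>0$ satisfy $a^2<\overline E$. Rescale so that $a=\max\{2,\sqrt{A(4)}\}$. It suffices to bound $\varrho$ from below by a positive absolute constant. By part (a), $\inj>2$. So, for each $p$, the function
\[
F(\xi,\eta)=d^2(\exp_p\xi,\exp_p\eta)
\]
is smooth on $\{|(\xi,\eta)|\le1/2\}$. Along a sequence $\lambda\to\infty$, Lemma~\ref{lem: cont} with $T=4$ applies to the segments $\exp_p(t\xi)$ and $\exp_p(t\eta)$. By the Borel--Carath\'eodory and Montel theorems, $F(t\xi,t\eta)$ extends holomorphically to the unit disc with an absolute bound. By Lemma~\ref{lem: rays}, $F$ extends to $\B_{1/8}\subset\C^{2n}$ with an absolute bound.

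Now $g_p(\xi)=-\frac12\partial_\xi\partial_\eta F(\xi,\xi)$. By Cauchy's estimates, $g_p$ extends to $\B_{1/20}\subset\C^n$ with an absolute bound on its operator norm. Since $g_p(0)=I$, the Schwarz lemma gives $\|g_p-I\|\le\frac12$ on a ball of absolute radius.

\medskip\noindent\textbf{Part (c).} We may assume that $\inj>0$ and $\varrho>0$. By scaling, it suffices to find absolute constants $L,b_0>0$ such that
\begin{equation}\label{goal}
\varrho>L\quad\Longrightarrow\quad\underline E\ge\min\{\inj^2,b_0\}.
\end{equation}
We shall write $k$, up to a small error, as an integral over $p\in\M$ of kernels to which Lemma~\ref{lem: local} applies.

\smallskip\noindent\emph{Local kernels.}
By the Schwarz lemma and Cauchy's estimates, $g_p-I$, the Christoffel map of $g_p$ and the first derivative of that map have norms at most $C/L$ on $\B_{10}$, with $C$ absolute.

For $z,w\in\B_2$, write the geodesic equation of $g_p$ on $[0,1]$, with endpoints $z$ and $w$, as an integral equation. For large $L$ it defines a contraction on the curves within $C^1$-distance $1$ of the straight segment. Its unique fixed point $\omega_{z,w}$ is holomorphic in $(z,w)$ and real for real data. It lies within $C^1$-distance $C/L$ of the straight segment. More precisely, $|\dot\omega_{z,w}-(w-z)|\le(C/L)\sup|\dot\omega_{z,w}|^2$. So for real data its $g_p$-length is at most $3|z-w|$.

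Define
\begin{gather*}
m(z,w)=\omega_{z,w}(\tfrac12),\qquad D(z,w)=\dot\omega_{z,w}(0)\cdot g_p(z)\dot\omega_{z,w}(0),\\
a=\big(\det g_p(m)\big)^{-1/2},\qquad\psi=\tfrac32(z\cdot z+w\cdot w)-D-2m\cdot m,
\end{gather*}
with $a(0,0)=1$. These functions are symmetric, by uniqueness and conservation of energy. In the flat case $\psi=z\cdot w$, and in general $|\psi-z\cdot w|\le C/L$. Fix $L$ so large that Lemma~\ref{lem: local} applies. For $\xi,\eta\in T_p\M$ of norm less than $r$, put
\[
K_p(\xi,\eta)=\Big(\frac{2\lambda}\pi\Big)^{n/2}a\,e^{-\lambda(D+2|m|^2)}=\Big(\frac{2\lambda}\pi\Big)^{n/2}e^{-\frac32\lambda|\xi|^2}e^{-\frac32\lambda|\eta|^2}\,a\,e^{\lambda\psi}.
\]

\smallskip\noindent\emph{The global kernel.}
For $x,y\in\M$ set
\[
K(x,y)=\int_\M\ \sum_{\substack{|\xi|,|\eta|<r\\ \exp_p\xi=x,\ \exp_p\eta=y}}K_p(\xi,\eta)\,\dd{\rm vol}(p).
\]
If distinct $\xi,\eta$ in the closed unit ball have the same image, then $\exp_p\circ\,\omega_{\xi,\eta}$ is a non-constant geodesic loop, so $3|\xi-\eta|\ge\inj$. Hence any point has at most $N_0=N_0(n,\inj)$ preimages in that ball. Also, the balls of radius $r$ in $\M$ have uniformly bounded volume. For $\sum|\mu_i|\le1$ and large $\lambda$, Lemma~\ref{lem: local} therefore gives
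\begin{equation}\label{Kpos}
\sum\mu_i\mu_jK(x_i,x_j)\ge-\lambda^{n/2}e^{-b\lambda}N_0^2\int_\M\sum_{i:\,d(p,x_i)<r}|\mu_i|\,\dd{\rm vol}(p)\ge-C_nN_0^2\lambda^{n/2}e^{-b\lambda}.
\end{equation}
We claim that
\begin{equation}\label{claim}
\sup_{\M\times\M}|K-k|\le N_0e^{-\lambda\,\inj^2}+2^{n/2}e^{-\lambda r^2/4}.
\end{equation}
Together with \eqref{Kpos}, this proves \eqref{goal} with $b_0=\min\{b,r^2/4\}$.

\begin{proof}[Proof of Claim \eqref{claim}]
A triple $(p,\xi,\eta)$ in the definition of $K(x,y)$ gives a geodesic $\gamma=\exp_p\circ\,\omega_{\xi,\eta}$ from $x$ to $y$. Its length is $|\gamma|=\sqrt D\le6r\le1$, and its midpoint is $o=\exp_pm$. Reversing $t\mapsto\exp_p(tm)$ gives a vector $v\in T_o\M$ with $\exp_ov=p$ and $|v|=|m|$.

The pair $(\gamma,v)$ determines the triple. Indeed, $v$ determines $p$ and $m$, and $\omega_{\xi,\eta}$ is the lift of $\gamma$ through $m$ under the local diffeomorphism $\exp_p$. Moreover, every pair with $|\gamma|\le r/2$ and $|v|\le r/2$ occurs. For such a pair the lift has Euclidean speed less than $r$. So it exists on $[0,1]$, stays in the open ball of radius $r$, and equals $\omega_{\xi,\eta}$ by uniqueness of the fixed point.

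The Wronskian of two Jacobi fields is constant, so $(\dd\exp_p)_m$ and $(\dd\exp_o)_v$ are adjoint. Thus $1/a$ is the Jacobian of $\exp_o$ at $v$. The area formula now gives
\[
K(x,y)=\sum_\gamma e^{-\lambda|\gamma|^2}\Theta(\gamma),\qquad\Theta(\gamma)=\Big(\frac{2\lambda}\pi\Big)^{n/2}\int_{V(\gamma)}e^{-2\lambda|v|^2}\dd v,
\]
where $V(\gamma)\subset T_o\M$ is the set of vectors $v$ that occur with $\gamma$.

At most $N_0$ terms are non-zero, and $0\le\Theta\le1$. If $|\gamma|\le r/2$, the Gaussian tail bound gives $1-\Theta(\gamma)\le2^{n/2}e^{-\lambda r^2/4}$. Fix one minimising geodesic from $x$ to $y$. Its term differs from $k(x,y)$ by at most $2^{n/2}e^{-\lambda r^2/4}$, whether or not $d(x,y)\le r/2$. Every other geodesic from $x$ to $y$ has length at least $\inj$. The claim follows.
\end{proof}

\noindent\textbf{Part (d).} By Theorem~\ref{thm: geodesic}, the manifold embeds isometrically in a Hilbert space. It is therefore Euclidean \cite[Theorem~2]{flh}.
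\end{proof}

\section{Remarks}

The argument of \cite{li} detects the failure of positive definiteness along a short non-contractible closed geodesic. Corollary~\ref{cor}(2) shows that the shortest closed geodesic dictates the exact rate when $\inj\le c_*\varrho$. In general it does not even give the order of magnitude. By the Appendix, on a locally symmetric space both $\underline E$ and $\overline E$ are comparable to
\[
\min\big\{\inj^2,\ 1/\max|{\rm sec}|\big\},
\]
with absolute constants. So they stay bounded on closed hyperbolic manifolds, however long the shortest closed geodesic is. They drop to zero after any smooth perturbation that destroys analyticity.

We have not optimised $c_*$ and $C_*$, and we have not proved that $\underline E=\overline E$ when $\inj>c_*\varrho>0$. This leaves the following problem.

\begin{q*}
Does $-\lambda^{-1}\log\nu(\lambda)$ converge on every closed real-analytic Riemannian manifold? If so, can the limit be read off from the complex singularities of $d_g^2$?
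\end{q*}

\appendix
\section*{Appendix}
\subsection*{A. Two descriptions of the analytic radius}

Up to absolute constants, $\varrho$ can be computed from the curvature. For a unit speed geodesic $\gamma$, let $\mathcal R_\gamma(t)$ be the matrix of the Jacobi operator $w\mapsto{\rm Rm}(w,\dot\gamma)\dot\gamma$ in a parallel orthonormal frame. Put
\[
\Lambda=\sup_\gamma\ \sup_{j\ge0}\Big(\frac{\|\mathcal R_\gamma^{(j)}(0)\|}{j!}\Big)^{1/(j+2)}\in[0,\infty].
\]
On a locally symmetric space $\mathcal R_\gamma$ is constant, so $\Lambda^2=\max|{\rm sec}|$.

\begin{proposition*}
There are absolute constants $c,C>0$ such that $c/\Lambda\le\varrho\le C/\Lambda$ on every complete Riemannian manifold.
\end{proposition*}

\begin{proof}
Suppose that $\Lambda\le1$. The bounds on the derivatives hold at every point of each geodesic. So $\mathcal R_\gamma$ is analytic and extends to $\{|t|\le1/2\}$ with norm at most $2$. Let $Y''+\mathcal R_\gamma Y=0$, with $Y(0)=0$ and $Y'(0)=I$. By Gronwall's inequality, $Y(t)/t$ is holomorphic with an absolute bound on that disc. For $\gamma(t)=\exp_p(tv)$ we have $g_p(tv)=t^{-2}Y(t)^\top Y(t)$. Lemma~\ref{lem: rays} and the Schwarz lemma give $\varrho\ge c$.

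Conversely, suppose that $\varrho>1$. By Cauchy's estimates, the Christoffel map and the curvature tensor of $g_p$ have absolute bounds on $\B_{1/2}$. Parallel transport along $t\mapsto tv$ and its inverse solve linear equations with bounded holomorphic coefficients. So $\mathcal R_\gamma$ extends to $\{|t|<1/2\}$ with an absolute bound, and $\Lambda\le C$. Both inequalities now follow by scaling.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bbs} R. Berman, B. Berndtsson and J. Sj\"ostrand, A direct approach to Bergman kernel asymptotics for positive line bundles, \emph{Ark. Mat.} \textbf{46} (2008), 197--217.

\bibitem{bi} R. L. Bishop, Decomposition of cut loci, \emph{Proc. Amer. Math. Soc.} \textbf{65} (1977), 133--136.

\bibitem{cd} D. W. Catlin and J. P. D'Angelo, An isometric imbedding theorem for holomorphic bundles, \emph{Math. Res. Lett.} \textbf{6} (1999), 43--60.

\bibitem{ch} M. Christ, Off-diagonal decay of Bergman kernels: on a conjecture of Zelditch, arXiv:1308.5644.

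\bibitem{cmo} N. Da Costa, C. Mostajeran and J.-P. Ortega, The Gaussian kernel on the circle and spaces that admit isometric embeddings of the circle, arXiv:2302.10623.

\bibitem{cmos} N. Da Costa, C. Mostajeran, J.-P. Ortega and S. Said, Invariant kernels on Riemannian symmetric spaces: a harmonic-analytic approach, \emph{SIAM J. Math. Data Sci.} \textbf{7} (2025), 752--776.

\bibitem{del} A. Deleporte, Toeplitz operators with analytic symbols, arXiv:1812.07202.

\bibitem{dc} M. P. do Carmo, \emph{Riemannian Geometry}, Birkh\"auser, 1992.

\bibitem{fh} A. Feragen and S. Hauberg, Open problem: Kernel methods on manifolds and metric spaces. What is the probability of a positive definite geodesic exponential kernel?, \emph{Proc. Mach. Learn. Res.} \textbf{49} (2016), 1647--1650.

\bibitem{flh} A. Feragen, F. Lauze and S. Hauberg, Geodesic exponential kernels: when curvature and linearity conflict, \emph{Proc. IEEE CVPR} (2015), 3032--3042.

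\bibitem{j} S. Jayasumana, R. Hartley, M. Salzmann, H. Li and M. Harandi, Kernel methods on Riemannian manifolds with Gaussian RBF kernels, arXiv:1412.0265.

\bibitem{li} S. Li, Gaussian kernels on non-simply-connected closed Riemannian manifolds are never positive definite, arXiv:2303.06558.

\bibitem{zli} Z. Li, On the validity of geodesic Mat\'ern covariance functions on positive definite matrices, arXiv:2612.02198.

\bibitem{rsv} O. Rouby, J. Sj\"ostrand and S. V\~u Ng\d{o}c, Analytic Bergman operators in the semiclassical limit, arXiv:1808.00199.

\bibitem{s} I. J. Schoenberg, Metric spaces and positive definite functions, \emph{Trans. Amer. Math. Soc.} \textbf{44} (1938), 522--536.

\bibitem{sj} J. Sj\"ostrand, Singularit\'es analytiques microlocales, \emph{Ast\'erisque} \textbf{95} (1982), 1--166.

\end{thebibliography}
\end{document}
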